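\documentclass[11pt,letterpaper]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Gr}{\mathrm{Gr}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}

\title[Sample-driven selection on matroids]{Sample-driven selection on matroids: Constantly many samples approach the i.i.d.\ prophet ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In sample-driven optimal stopping ($p$-DOS), a decision maker samples each of a set of adversarially weighted items with probability $p$ and then faces the others in random order. She can only compare weights. Correa, Cristi, Epstein and Soto proved that, when one item is selected, the optimal competitive ratio tends to that of the i.i.d.\ prophet inequality as $p\to1$. They asked whether some i.i.d.\ prophet inequality plays the same role under a matroid constraint.

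We show that the answer is yes. The right model is the one in which a Poisson number of (element, weight) pairs are drawn i.i.d.\ from a known distribution. For every class of finite matroids closed under minors and parallel extensions, including the class of all matroids, the optimal ratio of $p$-DOS converges to the optimal worst-case ratio in this model. One bound on the rate of convergence holds for all classes, so it does not depend on the rank. Thus comparisons and a number of sample sequences depending only on $\eps$ suffice to come within $\eps$ of the best guarantee available with full distributional knowledge. The matroid is known in advance and computation is unrestricted. We do not evaluate the common limit. For the class of all matroids it exceeds $1-1/e$ and is at most the single selection constant $\alpha^*\approx0.745$.
\end{abstract}

\maketitle

\section{Introduction}

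Online selection under a matroid constraint has been studied under two opposite assumptions on what the decision maker (DM) knows. In the matroid secretary problem \cite{BIK07} the weights are arbitrary and only the arrival order is random. In matroid prophet inequalities \cite{KW12,EHKS18} the weights come from distributions that she knows exactly. Sample-based models \cite{AKW14} lie in between. Their basic question is how much data is needed before the guarantees of the second setting become available.

For single selection the answer is that little data is needed. The optimal ratio for i.i.d.\ values from a known distribution is $\alpha^*\approx0.745$ \cite{HK82,CFHOV17}. Improving on Correa et al.~\cite{CDFS19}, Rubinstein et al.~\cite{RWW20} showed that a constant number of sample sequences gives $\alpha^*-\eps$. Correa, Cristi, Epstein and Soto \cite{CCES} obtained this with no distributional assumption. In their problem, $p$-DOS, an adversary fixes the weights, the DM samples each item with probability $p$, and she competes against the best unsampled item using only relative ranks. They found the optimal ratio for every $p$ and proved that it tends to $\alpha^*$ as $p\to1$. Cristi and Ziliotto \cite{CZ24} later showed that constantly many samples also suffice in the random-order and free-order single selection problems, by an argument that does not need the value of the optimal ratio.

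The last section of \cite{CCES} defines the optimal ratio $\beta_{\cC}(p)$ of $p$-DOS on a class $\cC$ of matroids. It asks whether $L=\lim_{p\to1}\beta_{\cM}(p)$, where $\cM$ is the class of all matroids, is the optimal ratio of some analog of the i.i.d.\ prophet inequality. The authors observe that a positive answer for any of their candidate models would imply the matroid secretary conjecture. That conjecture has now been proved by Singla \cite{S26}, and Huang \cite{H26} obtained the optimal constant $1/e$. One sample is also known to give the optimal ratio $1/2$ for a fixed arrival order \cite{ABHHMS26}, and a constant ratio against an almighty adversary \cite{O26}. Earlier constant ratios used polylogarithmically many samples \cite{FLT24}.

These advances leave the question about $L$ open. With known distributions and random order, every matroid admits the ratio $1-1/e$ \cite{EHKS18}, and even $1-1/e+10^{-6}$ \cite{EH26}, but the optimal constant is unknown. We know of no earlier guarantee above $1/2$ for general matroids from a number of samples independent of the rank.

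\subsection*{Our results and overview of the paper}
We answer the question of \cite{CCES}. Consider a gambler who receives, by a Poisson process, i.i.d.\ pairs consisting of an element of a matroid and a weight. She knows their distribution and competes against the offline optimum. Let $\alpha^*_{\cC}$ be the best ratio she can guarantee on all matroids of $\cC$ and all distributions. Precise definitions are in Section~\ref{sec:prelim}. In both problems the matroid is known and running time is not restricted.

\begin{thm}\label{thm:main}
For every $\eps>0$ there is $p_\eps<1$ such that every minor-closed class $\cC$ of finite matroids satisfies
\[
\beta_{\cC}(p)\ge\alpha^*_{\cC}-\eps\qquad\text{for all }p\in[p_\eps,1).
\]
If $\cC$ is also closed under adding parallel elements, then $\beta_{\cC}(p)\le\alpha^*_{\cC}$ for all $p$, and hence $\lim_{p\to1}\beta_{\cC}(p)=\alpha^*_{\cC}$.
\end{thm}

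The theorem applies, for instance, to all matroids, to graphic matroids, and to the matroids representable over a given field. Any prophet inequality for Poisson arrivals on such a class, however it is proved, yields an ordinal algorithm with almost the same ratio from constantly many samples. The constant $1/(1-p_\eps)$ is very large and we do not optimize it.

The result concerns worst-case ratios, and it cannot be obtained by learning an optimal policy. Take the uniform matroid of rank $N/4$ on $N$ elements, each arriving at rate one with weight one. Suppose that a secret half of the elements also carry a huge weight at a tiny rate, contributing $N$ to the optimum. An informed gambler takes unit weights only outside this half and gets almost the optimum. Samples do not reveal the half, so every sample-based algorithm loses a constant fraction. The DM must therefore leave room for all heavy items that her sample might have missed.

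In Section~\ref{sec:chain} we cut the matroid into a chain of minors, called slices. In each slice the items are of two kinds. The \emph{common} items occupy a bounded number of scales, and the \emph{rare} items are heavier and far fewer. This step adapts the density expansions and the pivot counting of \cite{O26}. Chains of minors with randomly shifted scales appear earlier in \cite{FSZ15}.

Section~\ref{sec:slice} solves one slice and contains the main new ideas. We first show that, after a small random contraction, the many possible rare items are represented by a list of \emph{tests} whose length is only linear in the number of arrivals. With high probability, every small set of arrivals that spans a given rare item also spans its test. Next we add each test to the instance as an unlikely arrival of huge weight. The known-distribution inequality, used as a black box, then provides a policy that serves the common items and keeps the tests unspanned for long enough. The list is short enough for such a policy to be learned. Finally, a variant of Singla's algorithm \cite{S26} and a small random reserve make all other conflicts unlikely. Section~\ref{sec:limit} draws the consequences for $L$.

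\section{Preliminaries}\label{sec:prelim}

\subsection{$p$-DOS on matroids}
Let $M$ be a finite matroid, known to the DM, with rank function $r$ and closure $\cl$. We say that $T$ \emph{spans $h$ over $W$} if $h\in\cl(W\cup T)$. The \emph{nullity} of a set $X$ is $|X|-r(X)$.

An \emph{instance} is a finite set $E$ of \emph{items}, each a copy of an element of $M$ with a non-negative weight. Copies of the same element are parallel. Items are ordered from heaviest to lightest with a fixed tie-breaking rule, and a \emph{prefix} is an initial segment of this order. We write $\Gr(X)$ for the greedy basis of $X$. Each item belongs to the \emph{online set} $R$ independently with probability $q=1-p$, and is sampled otherwise. The DM first sees the sampled items. She then sees the online items at independent uniform times in $[0,1]$, and irrevocably selects an independent set $\ALG\subseteq R$. She can only compare the weights of items that she has seen.

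An algorithm is $c$-competitive if its expected weight is always at least $c$ times the expected maximum weight of an independent subset of $R$. By summation by parts, it suffices that
\[
\E|\ALG\cap H|\ge c\,\E\,r(H\cap R)\qquad\text{for every prefix }H.
\]
As in \cite{CCES}, $\beta_{\cC}(p)$ is the infimum over $M\in\cC$ of the best ratio on instances with exactly one item per element. On those instances the DM knows $|R|$, so she can generate the arrival times herself. Our algorithm works on all instances.

\subsection{I.i.d.\ arrivals}
Let $\mu$ be a finite measure with finite support on pairs $(e,w)$, where $e$ is an element of $M$ and $w\ge0$. Pairs arrive during $[0,1]$ by a Poisson process of intensity $\mu$. A gambler who knows $\mu$ and sees the weights selects an independent set online. Let $\alpha^*(M)$ be the largest $c\le1$ such that, for every $\mu$, her optimal expected weight is at least $c$ times the expected offline optimum. Put $\alpha^*_{\cC}=\inf_{M\in\cC}\alpha^*(M)$. The easy half of Theorem~\ref{thm:main} is the following.

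\begin{lem}\label{lem:upper}
If $\cC$ is closed under adding parallel elements, then $\beta_{\cC}(p)\le\alpha^*_{\cC}$ for every $p\in[0,1)$. Moreover, $\alpha^*_{\cC}$ is at least any ratio achievable on $\cC$ for independent weights with known distributions arriving in random order.
\end{lem}

\subsection{An additive guarantee}
From now on $\cC$ is minor-closed, $M\in\cC$ and $\alpha=\alpha^*_{\cC}$. We fix a small $\eps$ with $1/\eps$ an integer. The notation $O(\cdot)$ hides absolute constants only. A \emph{parameter} is a positive number depending only on $\eps$, and we always assume that $q$ is smaller than a suitable parameter. We write $\|X\|=q|X|$ for the expected number of online items in $X$.

The \emph{grid values} are the powers of $1+\eps$ from a sufficiently small parameter onwards. The \emph{grid prefix} of value $x$ consists of the first $\lfloor x/q\rfloor$ items. An instance is \emph{calibrated} if $E$ is a grid prefix of known value and the DM is told which grid prefixes contain each item that she sees.

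\begin{prop}\label{prop:additive}
There is an algorithm, which ignores loops and returns an independent set on every input, such that on calibrated instances
\begin{equation}\label{eq:additive}
\E|\ALG\cap H|\ge\alpha\,\E\,r(H\cap R)-O(\eps\|H\|)\qquad\text{for every prefix }H.
\end{equation}
\end{prop}

\begin{lem}\label{lem:reduction}
Proposition~\ref{prop:additive} yields an $(\alpha-O(\sqrt\eps))$-competitive algorithm on all instances.
\end{lem}

Both lemmas are proved in Appendix~\ref{app:prelim}. Together with the proposition they give Theorem~\ref{thm:main}.

We often split the sample. The DM can give the items independent, mutually exclusive \emph{labels} with any probabilities, provided that one label has probability $q$ and is carried exactly by the online items. She does so by labelling each sampled item with the appropriate conditional probabilities. If we condition on the items carrying some of the labels, the other items remain independent.

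\section{Decomposition into slices}\label{sec:chain}

\subsection{The chain of flats}
Let $\Lambda\ge\eps^{-1/\eps}$ be a fixed power of $1+\eps$. Let $d$ be the parameter of Proposition~\ref{prop:slice} below, and let the grid start below $\eps^3\Lambda^{-d}$. Choose $n_0$ uniformly among the grid values in $(\eps^3/\Lambda,\eps^3]$, and put $n_a=\Lambda^an_0$ for all integers $a$. For $a\ge1-d$, let $E_a$ be the grid prefix of value $n_a$. Padding with loops, we assume that $E=E_\ell$ for some $\ell\ge1$.

We maintain flats $F_0\subseteq\dots\subseteq F_\ell$, where $F_0=\cl(\emptyset)$ and $F_\ell$ is everything. For $i<0$ we put $F_i=F_0$. \emph{Slice} $i$ is the minor $(M|F_i)/F_{i-1}$, and $M_F$ is the direct sum of the slices. This matroid has no loops, and its independent sets are independent in $M$. To \emph{insert} an item $x$ at position $i$ is to replace $F_{i'}$ by $\cl(F_{i'}+x)$ for all $i'\ge i$.

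Let $S$ be the set of items with a label of probability $1/2$. Put $S_a=S\cap E_a\setminus E_{a-1}$ and $\theta=\eps^3/q$. Start with $F_0=\dots=F_{\ell-1}$, and perform the following \emph{round} for $a=\ell-1,\dots,1$, in this order.

\begin{quote}
For $i=a,\dots,\ell-1$: while some $G\subseteq S_a$ satisfies $|S_a\cap\cl(F_i\cup G)\setminus F_i|>\theta|G|$, insert the items of $G$ at position $i$.
\end{quote}

\begin{lem}\label{lem:chain}
Fix $n_0$, and let $H$ be a prefix with $\eps^{-4}n_{a-1}\le\|H\|\le n_a$. The final chain satisfies $r(F_{a-1})\le\eps\|H\|$. If $V$ contains each item of $H\setminus(S\cup F_a)$ independently with probability $\pi=4q/\eps$, then the expected nullity of $V$ in $M_F$ is $O(\eps\|H\|)$.
\end{lem}

\begin{proof}
In round $b$, each item of $S_b$ is counted in at most one execution of the loop. So that round inserts at most $|S_b|/\theta$ items. The rounds $b<a$ therefore insert at most $n_{a-1}/\eps^3\le\eps\|H\|$ items in total. Only these rounds affect $F_{a-1}$, which proves the first claim.

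If $a\le0$, the expected nullity is at most $\E\binom{|V|}{2}\le\pi^2|H|^2\le16\eps\|H\|$. If $a=\ell$, then $V$ is empty. Suppose that $1\le a<\ell$. Put $E^\circ=E_a\setminus E_{a-1}$ and $z=\lceil|E^\circ|/\theta\rceil=O(|E^\circ|/\theta)$. Condition on the chain before round $a$, which is independent of $S_a$, and let $F'$ be the chain after that round. For $G\subseteq E^\circ\setminus F'_a$, let $\langle G\rangle$ be the set of items of $E^\circ$ spanned by $G$ in $M_{F'}$. In each slice, apply the stopping condition to a basis of the items of $\langle G\rangle\cap S$ in that slice. This gives
\[
|\langle G\rangle\cap S|\le\theta|G|.
\]

In Appendix~\ref{app:chain} we show that all possible sets $\langle G\rangle$ with $|G|\le z$ belong to a family $\mathcal B$ that does not depend on $S_a$ and has $\ln|\mathcal B|=O(z\ln\theta)$. By the maximal inequality for sums of random signs, $\Delta=\max_{B\in\mathcal B}(|B\setminus S|-|B\cap S|)\ge0$ has expectation $O(|E^\circ|\sqrt{\ln\theta/\theta})$. We obtain $|\langle G\rangle\setminus S|\le\theta|G|+\Delta$ for all $G$, the case $|G|>z$ being trivial.

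Let $V'$ contain each item of $H\cap E^\circ\setminus(S\cup F'_a)$ with probability $\pi$. Its expected nullity in $M_{F'}$ is at most
\[
\E|\{h\in V':h\in\langle V'-h\rangle\}|\le\pi\,\E|\langle V'\rangle\setminus S|\le\pi^2\theta|H|+\pi\,\E\Delta=O(\eps\|H\|).
\]
The last step uses $\|E^\circ\|\le\Lambda\|H\|$ and the fact that $\theta\to\infty$ as $q\to0$.

Each later insertion raises the nullity of a set by at most one. Indeed, suppose that the inserted item $x$ lies in slice $i$. Higher slices do not change. For $i'<i$ we have $x\notin F_{i'}$, so an independent set of slice $i'$ is also independent over $F_{i'-1}+x$. An independent set of slice $i$ becomes independent over $F_{i-1}+x$ after removing at most one item. There are at most $\eps\|H\|$ later insertions. Finally, we may couple the sets so that $V\subseteq V'\cup E_{a-1}$, and $\E|V\cap E_{a-1}|\le4n_{a-1}/\eps$.
\end{proof}

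\subsection{Putting the slices together}
The next statement is proved in Section~\ref{sec:slice}.

\begin{prop}\label{prop:slice}
There is an integer parameter $d\ge2$ with the following property. Let $U$ be an instance on a minor $N$ of $M$, with prefixes $U''\subseteq U'\subseteq U$ such that
\[
\|U\|\le n,\qquad\|U'\|\le n/\Lambda,\qquad\|U''\|\le n/\Lambda^d,
\]
where $n\ge\eps^3$ is known. Let $\cH$ be a family of at most $g=1+d\log_{1+\eps}\Lambda$ prefixes. Suppose that the DM recognizes the items of $U'$, of $U''$, and of each member of $\cH$. Let $\nu(H)$ be the expected nullity in $N$ of a random set containing each item of $H$ independently with probability $2q/\eps$. Then one algorithm satisfies all of the following.
\begin{enumerate}[(a)]
\item If $H\in\cH$, then $\E|\ALG\cap H|\ge\alpha\,\E\,r_N(H\cap R)-O(\eps\|H\|+n/(\eps\Lambda))$.
\item If $H\in\cH$ and $H\subseteq U'$, then $\E|\ALG\cap H|\ge\alpha\|H\|-O(\eps\|H\|+\nu(H)+n/\Lambda^d)$.
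\item If $H\subseteq U''$ is any prefix, then $\E|\ALG\cap H|\ge\alpha\|H\|-O(\eps\|H\|+\nu(H))$.
\end{enumerate}
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:additive}]
Given $S$, the other items are online with probability $2q$. We apply Proposition~\ref{prop:slice} with this probability in every slice $i$. We let $U$ consist of the items of $E_i\setminus S$ in the slice, and we put $n=2n_i$, $U'=U\cap E_{i-1}$ and $U''=U\cap E_{i-d}$. The family $\cH$ consists of the traces on $U$ of the grid prefixes between $E_{i-d}$ and $E_i$. The union of the outputs is independent in $M$.

Fix a nonempty prefix $H$. At a cost of $O(\eps\|H\|)$, we may assume that it is a grid prefix or is shorter than all grid prefixes. Let $a$ be the least integer with $\|H\|\le n_a$. By the choice of $\Lambda$, we have $n_{a-1}\le\eps^4\|H\|$ with probability $1-O(\eps)$ over $n_0$. It suffices to prove \eqref{eq:additive} in this case.

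Use (a) in slice $a$, if $a\ge1$. Use (b) in the slices $i$ with $a<i<a+d$, and (c) in the slices $i\ge a+d$. By Lemma~\ref{lem:chain}, the terms $\nu$ add up to $O(\eps\|H\|)$ in expectation. The terms involving $n$ add up to $O(n_{a-1}/\eps)$. Hence
\[
\E|\ALG\cap H|\ge\alpha\,\E\big[r(H\cap R\cap F_a)-r(F_{a-1})+|H\cap R\setminus F_a|\big]-O(\eps\|H\|).
\]
The bracket is at least $r(H\cap R)-\eps\|H\|$.
\end{proof}

\section{Solving a slice}\label{sec:slice}

\subsection{Tools}
We use five lemmas, proved in Appendix~\ref{app:slice}. The first is a variant of Singla's reversible algorithm \cite{S26} for a large sample.

\begin{lem}\label{lem:filter}
Suppose that each item of an instance is online independently with probability $\eta\le1/2$, and let $X$ be the sample. There is an online ordinal algorithm, the \emph{filter}, that passes an independent set of online items and has the following property. For every prefix $H$, the expected number of online items of $H\setminus\cl(X\cap H)$ that are not passed is at most $4\eta^2|H|$.
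\end{lem}

The second lemma is the only place where the definition of $\alpha$ is used. Let items carry weights $w_e\in[0,\bar w]$, and let the nonloop elements $x$ of the matroid carry known numbers $y_x\ge0$. If $A_t$ is the set accepted by time $t$, define the \emph{payoff}
\[
\Pi=w(A_1)+\sum_xy_x\int_0^1\mathbf 1[x\notin\cl(A_t)]\,dt.
\]

\begin{lem}\label{lem:learn}
Consider a minor of $M$ and an integer $K\ge2$. Suppose that, independently, each item $e$ is online with probability $q_e\le1/(2K)$, or belongs to a training set with probability $Kq_e$, or does neither. There is an online policy that knows the training set, sees the weights $w_e$ of the items shown to it, and satisfies
\[
\E\,\Pi\ge\alpha\Big(\E\,\OPT_w(R)+\sum_xy_x\Big)-O(K^{-1/2}\ln K)\,\bar w\,\E|R|.
\]
Here $\OPT_w(R)$ is the maximum weight of an independent subset of the online set $R$.
\end{lem}

The third is a sunflower argument in the style of Erd\H{o}s and Rado \cite{ER60}.

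\begin{lem}\label{lem:rep}
There is a function $C(k,\gamma,\delta)\ge1$ with the following properties. Let $P$ be a finite set, and let $Q$ contain each member of $P$ independently with probability at least $\gamma$.
\begin{enumerate}[(i)]
\item Every set of words $\cV\subseteq P^k$ has a subset $\cV'$ of size at most $C(k,\gamma,\delta)$, depending only on $\cV,\gamma,\delta$, such that the following holds for each $v\in\cV$. With probability at least $1-\delta$, some $v'\in\cV'$ has $v'_i\in Q+v_i$ for all $i$.
\item Suppose that more than $C(k,\gamma,1/2)$ of the minimal subsets of $P$ spanning $h$ over $W$ have size at most $k$. Then, with probability at least $1/2$, some subset of $P$ of size less than $k$ spans $h$ over $W\cup Q$ but not over $W$.
\end{enumerate}
\end{lem}

The fourth says that, along a growing random contraction, the family of small sets spanning a given element is constant most of the time.

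\begin{lem}\label{lem:stable}
For all $k,\gamma,\delta$ there is an integer $J=J(k,\gamma,\delta)\ge1/\delta$ with the following property in every matroid. Let $P$ be a fixed set and let $W_0\subseteq\dots\subseteq W_J$ be random sets. Suppose that for $i<i'$, given $W_0,\dots,W_i$, the members of $P$ belong to $W_{i'}$ independently, each with probability at least $\gamma(i'-i)/J$. Say that $h$ \emph{changes at step $i$} if some subset of $P$ of size at most $k$ spans $h$ over $W_i$ but not over $W_{i-1}$. Then every fixed $h$ changes at no more than $\delta J$ steps in expectation.
\end{lem}

The last lemma reduces spanning by a large thinned set to spanning by a small set.

\begin{lem}\label{lem:witness}
Let $B$ be an independent set, let $H$ be disjoint from $B$, and let $Y\subseteq H$. Obtain $B'$ by deleting each item of $B$ independently with probability at least $\delta$. Independently, let $Q$ contain each item of $B$ with probability $\gamma$ and each item of $H$ with probability $\pi$. Call $h\in H$ \emph{exceptional} if $h\in\cl(B'\cup Y)$ but no subset of $B$ of size at most $k$ spans $h$ over $Q$. The expected number of exceptional items is at most
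\[
\frac{|H|}{\delta k}+\frac{2|Y|}{\delta\pi\gamma^k}.
\]
\end{lem}

\subsection{The guard}
We now work in the setting of Proposition~\ref{prop:slice}, with closures taken in $N$. Call the items of $U''$ \emph{rare} and all other items \emph{common}. Define, in this order, the parameters
\begin{gather*}
k=\eps^{-4},\qquad j=k/\eps,\qquad\gamma=\frac1{(j+3)\Lambda},\qquad J=J(k,\gamma,\eps),\\
\lambda=\eps^{-3}(J/\gamma)^k,\qquad\kappa=(1+\lambda)J.
\end{gather*}
Choose $d\ge2$ with $\Lambda^{d-1}\ge\kappa$. Two more parameters, $m$ and $K$, are chosen after $d$, in the proof of Lemma~\ref{lem:plan}. A set is \emph{short} if it consists of at most $k$ common items.

Put $\kappa_e=1/\Lambda$ on $U\setminus U'$, $\kappa_e=1/\eps$ on $U'\setminus U''$, and $\kappa_e=\kappa$ on $U''$. We use the following labels, and identify each label with the set of items carrying it.
\begin{center}
\begin{tabular}{lll}
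Label & Probability for item $e$ & Use\\\hline
$G_1,\dots,G_{2J}$ & $\kappa_eq/J$ each & layers of the guard\\
$P_1,\dots,P_j$ & $q$ each & finding the tests\\
$R_1,\dots,R_m$ & $q$ each & runs of the policy\\
$S_1,\dots,S_m$ & $Kq$ each & training sets\\
$X_0$ & $q/\eps$ & sample for the filter\\
$X_1,\dots,X_{1/\eps^2}$ & $\eps q$ each & samples for the filter
\end{tabular}
\end{center}
For small $q$ these probabilities add up to at most $1/2$. The DM draws $l^*$ uniformly from $\{1,\dots,m\}$ and lets the online set be $R=R_{l^*}$. The labels are independent of $l^*$.

Let $W_i=G_1\cup\dots\cup G_i$. The \emph{guard} is $W=W_s$, where $s$ is uniform in $\{1,\dots,J\}$. By the choice of $d$,
\begin{equation}\label{eq:guard}
\E|W|=O(n/(\eps\Lambda)).
\end{equation}
For the analysis, let $P$ be the set of common items in $W_{2J}\cup P_1\cup\dots\cup P_j\cup R$. Given $P$ and the first $i$ layers, the items of $P\setminus W_i$ are independent, and each lies in any specified later layer with probability at least $\gamma/J$. This remains true if we condition on a rare item $h$ being online. Lemma~\ref{lem:stable} therefore gives
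\begin{equation}\label{eq:stable}
\PP(h\text{ changes at step }s\mid h\in R)\le\eps,\qquad\PP(h\text{ changes at step }s+1\mid h\in R)\le2\eps.
\end{equation}

\subsection{A short list of tests}
Say that a short set \emph{blocks} $h$ if it spans $h$ over $W$ and $h\notin\cl(W)$.

\begin{lem}\label{lem:tests}
From $s$, the layers, and $P_1,\dots,P_j$, the DM can compute a set $\cT$ of elements of $N$ outside $\cl(W)$, with $\E|\cT|\le C_1n$ for a parameter $C_1$. For every rare item $h$, given $h\in R$, the following holds with probability $1-O(\eps)$. Either no short subset of $R$ blocks $h$, or every short subset of $R$ that blocks $h$ also blocks $x(h)$. Here $x(h)\in\cT$ is determined by $h$ and the same data as $\cT$.
\end{lem}

\begin{proof}
Let $P'\subseteq P$ be the set of common items in $W\cup P_1\cup\dots\cup P_j$. For an element $x$ of $N$, let $\cF_x$ be the family of minimal short subsets of $P'$ that span $x$ over $W_{s-1}$. Put $b=C(k,\gamma/J,1/2)$, which we may take to be an integer. Call $x$ \emph{tame} if $x\notin\cl(W_{s-1})$ and $1\le|\cF_x|\le b$. Encode $\cF_x$, for tame $x$, as a word with $b$ blocks of $k$ letters, repeating sets and items if necessary.

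For each $e\in P'$, apply Lemma~\ref{lem:rep}(i), with parameters $kb,\gamma/J,\eps$, to the words whose first letter is $e$. For each word so selected, choose one tame element having that word. Let $\cT$ consist of the chosen elements outside $\cl(W)$. Its size is at most a parameter times $|P'|$, and $\E|P'|\le(j+1/\eps)n$.

The choices depend only on $W_{s-1}$ and $P'$. Given these sets and $s$, the items of $P'$ lie in $W$ independently with probability at least $\gamma/J$. By Lemma~\ref{lem:rep}(ii) and \eqref{eq:stable}, $\PP(|\cF_h|>b)\le2\eps$. So we may assume that $|\cF_h|\le b$ and that $h$ does not change at step $s$. We may also assume that $h\notin\cl(W)$. Then every short subset of $P'$ that blocks $h$ contains a member of $\cF_h$. If $\cF_h$ is empty, there is no such subset.

Otherwise $h$ is tame. Except with probability $\eps$, there is a chosen $x$ whose word has the same first letter $e$ as that of $h$, and each of whose letters either lies in $W$ or equals the corresponding letter for $h$. Every member of $\cF_h$ then spans $x$ over $W$. We claim that $x\notin\cl(W)$. Let $T\in\cF_h$ and $T'\in\cF_x$ be the first blocks of the two words. By minimality of $T'$ and exchange, $e\in\cl(W_{s-1}\cup(T'-e)+x)$. If $x\in\cl(W)$, it follows that $T-e$ spans $e$, and hence $h$, over $W$. By minimality of $T$, this is a change at step $s$, a contradiction. Thus some member of $\cT$ is blocked by every short subset of $P'$ that blocks $h$. Whenever such a member exists, let $x(h)$ be the first one in a fixed order.

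It remains to pass from $P'$ to $R$. Put $P_0=R$. Given $s$ and the layers, the common parts of $P_0,\dots,P_j$ are exchangeable. Let $\Phi_i$ be the intersection of the flats $\cl(W\cup T)$ over the short $T\subseteq P_i$ that block $h$. If there are none, let $\Phi_i=\top$, a formal set strictly containing the ground set. Any $\Phi_i\ne\top$ is a flat containing $W+h$, of rank at most $k$ over $W$. So $\bigcap_i\Phi_i$ is already the intersection of at most $k$ of the $\Phi_i$. By exchangeability, $\Phi_0\supseteq\bigcap_{i\ge1}\Phi_i$ with probability at least $1-k/(j+1)\ge1-\eps$. The right-hand side is $\top$ or contains $x(h)$, which gives the two alternatives.
\end{proof}

\subsection{A plan for the common items}
We need one policy that serves every prefix of $\cH$ and protects every test. We find it by Blackwell's approachability method \cite{B56}. In this subsection we work in $N/W$, and $R_l$ and $S_l$ denote their common parts. The DM generates arrival times for the runs that she simulates.

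We keep a vector $D$ of deficits, indexed by $\cT\cup\cH$ and initially zero. Run $l=1,\dots,m$ is as follows.
\begin{enumerate}[(1)]
\item Put $y_x=D(x)^+$ for $x\in\cT$, and $w_e=n^{-1/2}\sum_{H\in\cH:\,e\in H}D(H)^+$. Apply the policy of Lemma~\ref{lem:learn}, trained on $S_l$, to $R_l$. Let $\tilde A_l$ be its output.
\item Let $Z_l=\{x\in\cT:D(x)\ge\eps m\}$. Let $A_l$ consist of the items of $\tilde A_l$ that are not spanned by $Z_l$ together with the earlier items of $\tilde A_l$.
\item For $x\in\cT$, add to $D(x)$ the number $\alpha$ minus the length of time during which the items of $A_l$ that have arrived do not span $x$. For $H\in\cH$, add to $D(H)$ the number $n^{-1/2}(\alpha\,r_{N/W}(H\cap R_l)-|H\cap\tilde A_l|)$.
\end{enumerate}
The \emph{plan} is $A=A_{l^*}$. It is independent in $N/W$. The DM simulates the runs before $l^*$ in advance, so she knows whether an item belongs to $A$ when it arrives.

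\begin{lem}\label{lem:plan}
For suitable parameters $m$ and $K$, every $H\in\cH$ satisfies
\begin{equation}\label{eq:plan}
\E|A\cap H|\ge\alpha\,\E\,r_{N/W}(H\cap R)-O(n/\Lambda^d).
\end{equation}
Moreover, for every rare item $h$, given $h\in R$, the probability that $h$ is blocked by a short set of earlier items of $A$ is at most $1-\alpha+O(\eps)$.
\end{lem}

\begin{proof}
Let $\Delta$ be the increment of $D$ in run $l$. The prefixes are nested, so
\[
\OPT_w(R_l)=n^{-1/2}\sum_HD(H)^+\,r_{N/W}(H\cap R_l).
\]
Hence $\langle D^+,\Delta\rangle\le\alpha(\OPT_w(R_l)+\sum_xy_x)-\Pi$, where $\Pi$ is the payoff of $\tilde A_l$. Given the data defining $\cT$ and the earlier runs, Lemma~\ref{lem:learn} applies to the items not yet exposed, with $q_e\le2q$ and $\bar w=(g/n)\sum_{i<l}|R_i|$. Since $\E\bar w\le gm$,
\[
\E\langle D^+,\Delta\rangle\le O(gmnK^{-1/2}\ln K).
\]
Also $\E|\Delta|_2^2\le C_1n+g(n+1)$, which is at most a parameter times $n$. Now use $|(D+\Delta)^+|_2\le|D^++\Delta|_2$ and sum over the runs. If $m\ge1/\eps$ and $K$ are large enough, then at all times
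\[
\E|D^+|_2^2\le(\eps\Lambda^{-d})^2m^2n.
\]
It follows that $\E|\tilde A_l\setminus A_l|\le\E|Z_l|\le n/\Lambda^d$, and that the final deficits satisfy $\sqrt n\,\E D(H)/m\le n/\Lambda^d$. The index $l^*$ is uniform and independent of the runs, and the rare items contribute at most $n/\Lambda^d$ to the expected rank. This proves \eqref{eq:plan}.

The set $A_l$ is independent over $Z_l$, so it spans no test of $Z_l$. The deficit of such a test does not increase in run $l$. Therefore $D(x)\le\eps m+1$ always holds. On average over the $m$ runs, each test is thus spanned for a time at most $1-\alpha+2\eps$, and this bound is deterministic. Given $h\in R$, the index $l^*$ and the arrival time of $h$ are uniform and independent of the runs and of $x(h)$. The second claim now follows from Lemma~\ref{lem:tests}.
\end{proof}

\subsection{The algorithm}
Online items in $\cl(W)$ are given to the filter in $N$, with sample $X_0\cap\cl(W)$. They are accepted if they pass.

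For the other items, divide $[0,1]$ into $1/\eps^2$ equal \emph{phases}. Each common online item independently receives at most one \emph{color}. It has color $\tau$ with probability $\eps^3$, for each phase $\tau$. The DM maintains a set $B$, initially empty, as follows.
\begin{itemize}
\item At the start of phase $\tau$ she removes from $B$ the items of color $\tau$. Call the result $B_\tau$.
\item During the phase she runs the filter in $N/(W\cup B_\tau)$ on all arrivals, with sample $X_\tau$. An item that passes is added to $B$ if it is rare or belongs to the plan $A$.
\item An item added to $B$ is accepted if it has no color.
\end{itemize}
The set $B$ is always independent in $N/W$, and accepted items never leave it. So the whole accepted set is independent in $N$. The colored items form a reserve, of which a fresh part is released in each phase.

\begin{proof}[Proof of Proposition~\ref{prop:slice}]
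In each use of the filter, condition on the matroid and on the union of the sample and the arrivals. Each item of this union is then online independently with probability at most $\eps$. By Lemma~\ref{lem:filter}, apart from $O(\eps\|H\|)$ items in expectation, the filters pass every online item of $H$ that is not spanned, in the relevant matroid, by the part of the relevant sample in $H$. The number of online items of $H$ in $\cl(X_0\cap H)$ is at most the nullity of $(X_0\cup R)\cap H$. Hence
\begin{equation}\label{eq:inside}
\E|H\cap R\cap\cl(W)\setminus\ALG|\le\nu(H)+O(\eps\|H\|).
\end{equation}

\emph{Parts (a) and (b).} We count the items of $A\cap H$ that arrive in some phase $\tau$ and are spanned over $W$ by $B_\tau\cup(X_\tau\cap H)$. Each is spanned over $W$ by the earlier items of $A$ together with $(R\cap U'')\cup(X_\tau\cap H)$. Given $W$, $R$, $A$ and the arrival times, all the $X_\tau$ with $\tau\ge1$ have the same law. So in the expectation we may replace each $X_\tau$ by $X_1$. As $A$ is independent over $W$, the count is then at most $|R\cap U''|+|X_1\cap H|$. Colors remove a further $\eps$ fraction of $A\cap H$. By \eqref{eq:plan}, for $H\in\cH$,
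\begin{equation}\label{eq:outside}
\E|\ALG\cap H\setminus\cl(W)|\ge\alpha\,\E\,r_{N/W}(H\cap R)-O(\eps\|H\|+n/\Lambda^d).
\end{equation}
Together with \eqref{eq:guard}, this gives (a).

Suppose also that $H\subseteq U'$, and let $h\in H$. Given $h\in R$, $s$ and $W$, the set $H\cap R-h$ is stochastically dominated by the union of the next $\lceil\eps J\rceil$ layers. Since $s$ is uniform, the probability that these layers span $h$ over $W$ while $h\notin\cl(W)$ is at most $2\eps$. Thus $\E\,r_{N/W}(H\cap R)\ge\E|H\cap R\setminus\cl(W)|-2\eps\|H\|$. Now \eqref{eq:inside} and \eqref{eq:outside} give (b).

\emph{Part (c).} For the analysis, let $Q$ contain each common online item with probability $\gamma/J$ and each rare item with probability $\lambda q$, independently. Let $\hat B$ be the set $B$ just before the removal that starts phase $\tau$. Its history depends on the colors only through the earlier removals. So, given that history, each common item of $\hat B$ is now removed independently with probability at least $\eps^3$.

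Apply Lemma~\ref{lem:witness} in $N/(W\cup(\hat B\cap U''))$ to the common part of $\hat B$, with $Y=X_\tau\cap H$. By the choice of $k$ and $\lambda$, the expected number of exceptional items of $H$ is at most $3\eps|H|$. They are determined without exposing which rare items arrive in phase $\tau$, and each arrives in that phase with conditional probability at most $2\eps^2q$. Summing over the phases, at most $6\eps\|H\|$ arrivals are exceptional in expectation.

We have $\PP(h\in Q)=\lambda q\le\eps$. So, apart from $O(\eps\|H\|)$ items in expectation, every rejected online item $h\in H\setminus\cl(W)$ is spanned over $W\cup W'$ by a short set $T$ of earlier items of $A$, where
\[
W'=\big(Q\cup(R\cap U'')\big)-h.
\]
Given $h\in R$, $s$, $P$ and the first $s$ layers, the set $W'\setminus W$ is stochastically dominated by $G_{s+1}$. For common items this follows from the bound $\gamma/J$, and for rare items from $\kappa/J=1+\lambda$. Since $T\subseteq P$, the second bound in \eqref{eq:stable} shows that, except with probability $2\eps$, every such $T$ already spans $h$ over $W$. It then blocks $h$, which has probability at most $1-\alpha+O(\eps)$ by Lemma~\ref{lem:plan}. Hence
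\[
\E|H\cap R\setminus(\cl(W)\cup\ALG)|\le(1-\alpha+O(\eps))\|H\|.
\]
Adding \eqref{eq:inside} gives (c).
\end{proof}

\section{On the limit as $p\to1$}\label{sec:limit}

Let $L_r$ be the limit as $p\to1$ of the optimal ratio of $p$-DOS on matroids of rank at most $r$. By \cite{CCES}, $L_1=\alpha^*$.

\begin{cor}
We have $L=\alpha^*_{\cM}=\lim_{r\to\infty}L_r$, and $1-1/e+10^{-6}\le L\le\alpha^*$.
\end{cor}

\begin{proof}
By Theorem~\ref{thm:main}, $L=\alpha^*_{\cM}$, and $L_r$ is the infimum of $\alpha^*(M)$ over matroids of rank at most $r$. This gives the equalities and $L\le L_1$. Esfandiari and Hajiaghayi \cite[Theorem 1]{EH26} prove that every matroid admits the ratio $1-1/e+10^{-6}$ for independent weights with known distributions in random order. Lemma~\ref{lem:upper} gives the lower bound.
\end{proof}

In particular, the limits $p\to1$ and $r\to\infty$ commute. The next corollary is the matroid counterpart, for Poisson arrivals, of the single selection result of \cite{RWW20}.

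\begin{cor}
For every $\eps>0$ there is an integer $K_\eps$ with the following property. Let $M$ be a known matroid in a minor-closed class $\cC$, and let pairs arrive by a Poisson process of unknown intensity. Given $K_\eps$ independent copies of the process, an ordinal algorithm obtains at least $\alpha^*_{\cC}-\eps$ times the expected offline optimum.
\end{cor}

\begin{proof}
Break ties at random and condition on the union of the $K_\eps+1$ processes. This is an instance in which each item is online independently with probability $1/(K_\eps+1)$. Apply Proposition~\ref{prop:additive} and Lemma~\ref{lem:reduction}.
\end{proof}

We leave open whether $L=\alpha^*$. By Theorem~\ref{thm:main}, this is now a question about a gambler with full information and involves no sampling. We also do not know whether the algorithm can be made efficient, or whether the convergence is linear in $1-p$, as the bound of \cite{CCES} gives in rank one.

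\appendix

\section{Proofs of Section \ref{sec:prelim}}\label{app:prelim}

\subsection{Proof of Lemma \ref{lem:upper}}
Fix $M\in\cC$ and $\mu$, supported without loss of generality on positive weights. Let $V_t(A)$ be the gambler's optimal expected gain after time $t$ when she holds $A$. Put $u_{t,A}(e,w)=(w+V_t(A+e)-V_t(A))^+$ if $e\notin\cl(A)$, and $u_{t,A}(e,w)=0$ otherwise. Then $0\le u_{t,A}(e,w)\le w$, and the Bellman equation reads
\[
-\partial_tV_t(A)=\sum_{e,w}\mu(e,w)\,u_{t,A}(e,w).
\]

Replace each element by $N$ parallel copies. Independently, give each copy of $e$ the weight $w$ with probability $\mu(e,w)/(qN)$, and the weight zero with the remaining probability. As $N\to\infty$, the expected optimum of the online set tends to that of the Poisson process.

Consider any online algorithm, even one that knows this distribution and sees the weights. We may assume that it rejects zero weights. Let $N_e(t)$ be the number of online copies of $e$ arriving after time $t$. Given the sample and the past, the pair $(e,w)$ arrives at rate $\mu(e,w)N_e(t)/((1-t)qN)$. At such an arrival, the accepted weight plus $V_t(A)$ increases by at most $u_{t,A}(e,w)$. So the expected accepted weight is at most
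\[
V_0(\emptyset)+\sum_{e,w}w\,\mu(e,w)\int_0^1\E\left|\frac{N_e(t)}{(1-t)qN}-1\right|dt.
\]
Since $N_e(t)$ is binomial with mean $(1-t)qN$, each integral is at most $2/\sqrt{qN}$. Letting $N\to\infty$ proves the first claim. The case $q=1$ proves the second. \qed

\subsection{Proof of Lemma \ref{lem:reduction}}
We first extend \eqref{eq:additive} to all instances. Let $S$ be the set of items with a label of probability $1/2$. The remaining items are online with probability $2q$. Let $N_1<N_2<\cdots$ be the lengths of the grid prefixes for this probability, and put $N_0=0$ and $\ell_i=N_i-N_{i-1}$. Cut the order after the $\lfloor N_i/2\rfloor$-th item of $S$, for each $i\ge1$ for which that item exists. The DM can tell in which piece an item lies.

Continue the order with fictitious items. The number of remaining items in piece $i$ is then negative binomial, with mean $\ell_i/2+O(1)$ and variance $O(\ell_i)$. By Chebyshev's inequality, all these numbers lie in their intervals $[\ell_i/4,\ell_i]$ with probability $1-O(\sum_i1/\ell_i)\ge1-\eps$. In that case, padding the end of each real piece with loops gives a calibrated instance in which each prefix has grown by a factor of at most four. The algorithm ignores loops, so it can be run without knowing how many were added. The failure event depends only on $S$ and costs at most $2\eps\|H\|$. This proves \eqref{eq:additive} for all instances.

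We next use a standard pruning step, as for instance in \cite{O26}. Put $\delta=\sqrt\eps$, and let $S'$ be the set of items with a label of probability $\delta q$. Let $E'$ consist of the items outside $S'$ that are not spanned by heavier items of $S'$. Condition on $S'$ and run the algorithm above on $E'$. For every prefix $H$,
\[
\E|H\cap E'\cap R|=\delta^{-1}\E\,r(H\cap S')\le\delta^{-1}\E\,r(H\cap R).
\]
So the error in \eqref{eq:additive} is $O(\delta)\,\E\,r(H\cap R)$ on average. Moreover, $E'$ contains $\Gr(R\cup S')\cap R$. Given $R\cup S'$, each of its items is online with probability $1/(1+\delta)$. Hence $\E\,r(H\cap E'\cap R)\ge\E\,r(H\cap R)/(1+\delta)$, and the lemma follows. \qed

\section{Proofs of Section \ref{sec:chain}}\label{app:chain}

\subsection{The family $\mathcal B$ in Lemma \ref{lem:chain}}
The encoding by marked pivots follows \cite{O26}. Fix an ordered basis $b_1,b_2,\dots$ of $M$, divided into $\ell$ blocks so that the first $i$ blocks span the flat $F_i$ as it was before round $a$. Place the items inserted at position $i$ during round $a$ at the end of block $i$. Place the items of $G$ in slice $i$ of $F'$ at the start of block $i$, and \emph{mark} these entries. At most $2z$ entries have been added, and the first $i$ blocks now span $F'_i$. A nonloop item of $E^\circ$ lies in $\langle G\rangle$ exactly when the shortest initial segment spanning it ends with a marked entry.

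Scan this sequence greedily to obtain a basis $I$. It consists of at most $z$ marked items of $E^\circ$, at most $z$ unmarked ones, and all but at most $2z$ of the $b_i$. An omitted $b_i$ is spanned by $E^\circ\cup\{b_1,\dots,b_{i-1}\}$. At most $|E^\circ|$ indices have this property, because $r(E^\circ\cup\{b_1,\dots,b_i\})-i$ drops by one exactly at those indices. So there are at most $\Sigma^3$ possibilities for $I$ with its marks, where
\[
\Sigma=\sum_{i\le2z}\binom{|E^\circ|}{i}\le(e\theta)^{2z}.
\]

Fix one possibility. An item $x$ lies in $\langle G\rangle$ exactly when the last member of the minimal subset $I_x\subseteq I$ spanning $x$ is marked. Assign strictly increasing powers of two to the entries of the sequence, giving $2^{(2z+1)i}$ to $b_i$. The condition then says that the marked members of $I_x$ have a larger sum than the unmarked ones. For each $x$ this is a fixed affine inequality in the at most $2z$ numbers assigned to the added members of $I$. A system of $|E^\circ|$ strict affine inequalities in $2z$ variables has at most $\Sigma$ truth patterns. Hence $|\mathcal B|\le\Sigma^4$. \qed

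\section{Proofs of Section \ref{sec:slice}}\label{app:slice}

\subsection{Proof of Lemma \ref{lem:filter}}
Call all online items \emph{active}. Make each sampled item active with probability $\eta/(1-\eta)\le2\eta$, and give it a uniform time. Given the active set and the times, each active item is online independently with probability $1/2$.

Start with $C=X$. At the time of an active item $e$, replace $C$ by $C\triangle\{e\}$ if $\Gr(C)$ and $\Gr(C\triangle\{e\})$ contain the same earlier active items. Pass $e$ if it is online and now belongs to $\Gr(C)$. Passed items stay in $\Gr(C)$, so they are independent.

Given the active set and the times, each step is an involution on the possible sets $C$. So, just before the step of $e$, the pair consisting of $C$ and the active set has its initial law. Also, $e$ is online exactly when $e\notin C$ at that moment. Given this event and $C$, each item of $C$ is thus active with probability at most $2\eta$. If $e\in\Gr(H)$, then $e\in\Gr(C+e)$, and this basis differs from $\Gr(C)+e$ in at most one item, which lies in $C$ and is determined by it. So an online item of $\Gr(H)$ passes with probability at least $1-2\eta$.

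The expected number of online items of $H$ that are not spanned by heavier items of $X$ is $\frac{\eta}{1-\eta}\E\,r(X\cap H)\le\eta(1+2\eta)r(H)$. They include the online items of $H\setminus\cl(X\cap H)$ and those of $\Gr(H)$. At least $\eta(1-2\eta)r(H)$ of the latter pass in expectation. The difference is at most $4\eta^2|H|$. \qed

\subsection{Proof of Lemma \ref{lem:learn}}
Give the items of the training set $S$ independent uniform times. In the \emph{model}, each item of $S$ shows up at its time with probability $1/K$. For every independent set $A$, let $V_t(A)$ be the optimal expected payoff in the model during $(t,1]$ when $A$ is already held. For an item $e$ with time $t_e$, put
\[
u_e(A)=(w_e+V_{t_e}(A+e)-V_{t_e}(A))^+
\]
if $e\notin\cl(A)$, and $u_e(A)=0$ otherwise. Holding more cannot help, so $0\le u_e\le\bar w$. Our policy accepts $e$ exactly when $u_e(A)>0$.

\emph{The value of the model.} Consider first the Poisson process in which $(e,w_e)$ has rate $q_e$, and let $O$ be its expected offline optimum. Add the pairs $(x,1/\zeta)$ with rates $\zeta y_x$. As $\zeta\to0$, the new expected optimum is at least $O+\sum_xy_x-o(1)$. An optimal gambler obtains at least $\alpha$ times this. Run her policy on the original process. Two or more added pairs arrive with probability $O(\zeta^2)$, and the first can be accepted only if its element is unspanned. So her expected weight in the enlarged process is at most the expected payoff of this run plus $o(1)$. The supremum of the expected payoff in the original process is therefore at least $\alpha(O+\sum_xy_x)$.

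Averaged over $S$, the items showing up in the model are distributed as $R$. Keep an arrival of $e$ at time $t$ with probability $\exp(-q_et)$, and follow a kept arrival by imaginary arrivals of $e$ at rate $q_e$. This produces the Poisson process online. Dropping the imaginary arrivals costs a policy at most $\bar w\sum_eq_e^2$ in expected payoff. The two expected offline optima differ by at most the same amount. Given $S$ and its times, all this is a randomized policy for the model. Hence
\[
\E V_0(\emptyset)\ge\alpha\Big(\E\,\OPT_w(R)+\sum_xy_x\Big)-\bar w\,\E|R|/K.
\]

\emph{The real run.} For the analysis, enlarge $R$ to a set $S'$, disjoint from $S$, that contains each item $e$ with probability $Kq_e$, and give the new items uniform times. Condition on $S\cup S'$ and on the times. Put $\sigma_e=1$ on $S$ and $\sigma_e=-1$ on $S'$. These signs are independent and uniform. Given them, each item of $S'$ is online independently with probability $1/K$.

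Along the real run, the payoff so far plus $V_t(A_t)$ changes only by jumps. It rises by $u_e$ at an online item $e$, and falls by $u_e/K$ at the time of an item $e\in S$. Therefore
\[
\E\,\Pi=\E V_0(\emptyset)-\frac1K\,\E\,\Xi(A_1),\qquad\text{where}\quad\Xi(I)=\sum_{e\in S\cup S'}\sigma_e\,u_e(\{f\in I:t_f<t_e\}).
\]
For a fixed independent set $I\subseteq S\cup S'$, the coefficient of $\sigma_e$ depends only on the signs of later items. So $\Xi(I)$ is a sum of martingale differences in reverse time. We finish with a weighted union bound, of the kind used in adaptive data analysis \cite{RZ16}. Assume $\bar w>0$ and put $\xi=1/(\bar w\sqrt K)$ and $v=|S\cup S'|$. Hoeffding's lemma gives
\[
\E\sum_IK^{-|I|}\exp(\xi\,\Xi(I))\le(1+1/K)^{v}\exp(v/2K)\le\exp(2v/K).
\]
Keep only the term $I=A_1$, apply Jensen's inequality, and remove the conditioning. Since $|A_1|\le|R|$ and $\E v=2K\,\E|R|$, we get $\xi\,\E\,\Xi(A_1)\le(\ln K+4)\,\E|R|$. \qed

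\subsection{Proof of Lemma \ref{lem:rep}}
We prove (i) by induction on $k$, the case $k=0$ being trivial. Let $c=\lceil\gamma^{-k}\ln(1/\delta)\rceil$. If $\cV$ contains $c$ words no two of which share a letter, let $\cV'$ consist of them. With probability at least $1-\delta$, one of them has all its letters in $Q$. Otherwise a maximal such family uses fewer than $kc$ letters, and every word contains one of these letters. So $\cV$ is covered by at most $k^2c$ classes, in each of which some coordinate is constant. Delete that coordinate and apply the induction hypothesis to each class.

For (ii), the minimal sets are nonempty, since there is more than one. Write them as words of length $k$, and take a set $T$ whose word is not in $\cV'$. With probability at least $1/2$, another minimal set $T'$ is contained in $T\cup Q$. Then $T\cap T'$ is a proper subset of $T$ that spans $h$ over $W\cup Q$. \qed

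\subsection{Proof of Lemma \ref{lem:stable}}
We use induction on $k$. For $k=0$ there is at most one change, so $J=\lceil1/\delta\rceil$ works. For $k\ge1$, let $J'=J(k-1,\gamma,\delta/5)$, $c=C(k,\gamma/J',1/2)$ and $J=J'\lceil5c/\delta\rceil$. Group the steps into $J'$ equal blocks.

Call a block \emph{unstable} if some subset of $P$ of size less than $k$ spans $h$ at its end but not at its start. By induction, the expected number of unstable blocks is at most $\delta J'/5$. Call a block \emph{crowded} if, at its end, more than $c$ minimal spanning subsets of $P$ have size at most $k$. By Lemma~\ref{lem:rep}(ii), a crowded block other than the last is followed by an unstable one with probability at least $1/2$. So the expected number of crowded blocks is at most $1+2\delta J'/5\le3\delta J'/5$.

In a block of neither kind, each change creates a new spanning set of size $k$, which is still minimal at the end of the block. Such a block has at most $c$ changes. The expected total is at most $4\delta J/5+cJ'\le\delta J$. \qed

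\subsection{Proof of Lemma \ref{lem:witness}}
Enlarging $B'$ can only create exceptional items. So we may assume that all items are deleted with the same probability $u$, chosen uniformly from $[0,\delta]$.

If $h\in\cl(B'\cup Y)$, let $T_h$ be the set of $b\in B'$ with $h\notin\cl(B'\cup Y-b)$. Otherwise let $T_h=\emptyset$. By the Margulis--Russo formula, $\E[|T_h|\mid u]\le-\frac{d}{du}\PP(h\in\cl(B'\cup Y)\mid u)$. Hence $\E|T_h|\le1/\delta$, and the expected number of items with $|T_h|>k$ is at most $|H|/(\delta k)$.

Let $Z$ consist of $Y$ and the items of $B'$ that lie in a circuit of $B'\cup Y$. Deleting one of the latter raises $r(B'\cup Y)-|B'|$ by one, and deleting any other item of $B'$ leaves it unchanged. This quantity lies in $[0,|Y|]$, so the same differentiation gives $\E|Z|\le2|Y|/\delta$. The set $B'\setminus Z$ is independent over $Z$. So if $h\in\cl(B'\cup Y)$, there is a unique minimal subset of $B'\setminus Z$ spanning $h$ over $Z$, and it is contained in $T_h$. Thus $h\in\cl(Z\cup T_h)$.

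Now fix $B'$. The set $V=H\cap\cl(Z\cup(Q\cap B))$ has rank at most $|Z|$ over $Q\cap B$. Given $Q\cap B$, expose $Q\cap V$ one item at a time. Each item not yet spanned raises the rank with probability $\pi$, so $\E|V\setminus\cl(Q)|\le|Z|/\pi$. On the other hand, if $h\in\cl(B'\cup Y)$ and $|T_h|\le k$, then
\[
\PP(h\in V\setminus\cl(Q))\ge\PP(T_h\subseteq Q,\ h\notin\cl(Q))\ge\gamma^k\,\PP(h\notin\cl(Q\cup T_h)).
\]
Summing over these $h$ bounds the expected number of exceptional ones by $|Z|/(\pi\gamma^k)$. Averaging over $B'$ completes the proof. \qed

\end{document}
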